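\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\RS}{\mathit{RS}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\weak}{weak}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\rul}{rule}
\DeclareMathOperator{\att}{att}

\begin{document}

\title[Attributes defining the tolerance of a covering]{Lower bounds on the number of attributes defining the tolerance of a covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

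\begin{abstract}
J\"arvinen, Kov\'acs and Radeleczki obtain tolerances compatible with an equivalence both from information systems and from coverings. We study how many attributes are needed to define a tolerance of the second kind. Let $T$ be induced by a covering in which each object lies in at most $k$ sets, where $k\geq4$. We prove that if $T$ is any Boolean combination of $d$ equality or threshold tests, each on one attribute, then $T$ is the weak indistinguishability relation of
$O\big(\frac{k^2\log\log k}{\log k}(d+\log k)\big)$
attributes. For fixed $k$, lower bounds for weak indistinguishability therefore hold, up to a constant factor, for all such similarity rules. An example shows that the coefficient of $d+\log k$ is optimal up to a factor $O(\log\log k)$. For irredundant coverings in which any two intersecting sets share an object lying in no third set, we show that Boolean combinations of equality tests save asymptotically at most a factor $k/2$, and that this is attained for even $k$.
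\end{abstract}

\maketitle

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Paw82}, the objects of a universe $U$ are observed through a binary relation $R$, originally an equivalence. Writing $R(x)=\{y\mid x\,R\,y\}$, one describes a set $X\subseteq U$ by its \emph{approximations}
\[
X_R=\{x\mid R(x)\subseteq X\}\quad\text{and}\quad X^R=\{x\mid R(x)\cap X\neq\emptyset\}.
\]
Similarity is modelled by a \emph{tolerance}, a reflexive and symmetric relation. A \emph{covering} of $U$ is a family $\C$ of nonempty sets with union $U$. We put $\C(x)=\{C\in\C\mid x\in C\}$. The tolerance \emph{induced} by $\C$ relates $x$ and $y$ when $\C(x)\cap\C(y)\neq\emptyset$. The covering is \emph{irredundant} if each member has a \emph{private} element, one lying in no other member. Its \emph{order} is the supremum of the numbers $|\C(x)|$.

J.~J\"arvinen and S.~Radeleczki \cite{JR14} proved that the rough sets of a tolerance form an algebraic completely distributive lattice exactly when the tolerance is induced by an irredundant covering. With L.~Kov\'acs \cite{JKR}, they combined an equivalence $E$ with an \emph{$E$-compatible} tolerance $T$, one satisfying $E\circ T\subseteq T$. They showed that
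\[
\RS(E,T)=\{(X_E,X^T)\mid X\subseteq U\}
\]
is a complete lattice. It is a regular double $p$-algebra if $T$ is induced by an irredundant covering and a condition on singleton classes holds.

Most of the motivating examples of \cite{JKR} come from information systems. Two objects may be declared similar if they agree in some attribute (weak indistinguishability), if all their numerical values are close, or if they agree in a prescribed number of attributes (graded similarity). It is observed in \cite[Example~2.16]{JKR} that any other way of combining attributes also gives a compatible tolerance. A finite covering can always be described by spending one attribute on each member. We ask how far this number can be reduced, and how much the freedom to choose the rule helps.

For weak indistinguishability, the question belongs to graph theory: one counts the equivalences needed to cover a graph; see N.~Alon \cite{Alon86}. S.~Poljak, A.~Pultr and V.~R\"odl \cite{PPR} showed that, for fixed $k\geq 2$, the intersection graph of the $k$-subsets of an $m$-set needs $\Theta(\log\log m)$ equivalences. L.~Esperet, J.~Gimbel and A.~King \cite{EGK} proved that the line graph of a graph of chromatic number $\chi$ needs $\Theta(\log\log\chi)$ of them, and B.~Janzer \cite{Janzer} determined a closely related parameter exactly. These lower bounds use the fact that every equivalence is included in the tolerance, which is already false for graded similarity. Arbitrary Boolean combinations of graphs were studied by S.~Adenwalla, S.~Braunfeld, J.~Sylvester and V.~Zamaraev \cite{ABSZ}. They showed that combinations of a fixed number of equivalences are polynomially $\chi$-bounded. Applied to shift graphs, this implies that no fixed number suffices for all line graphs.

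Our main result applies to every covering of finite order $k$, on a universe of any size. If its tolerance is defined from $d$ attributes by an arbitrary Boolean rule, then it is the weak indistinguishability relation of a number of attributes \emph{linear} in $d$ (Theorem~\ref{Thm:Main}). For comparison, the obvious translation of graded similarity takes exponentially many attributes, and for rules involving negation no bound in terms of $d$ alone exists. We also construct irredundant coverings showing how much a rule can save (Theorems~\ref{Thm:Square} and~\ref{Thm:Half}).

Section~\ref{Sec:Rules} contains the definitions, and the main theorem is proved in Section~\ref{Sec:Main}. In Section~\ref{Sec:Bounds} we derive lower bounds in terms of a chromatic number and give the two constructions. Section~\ref{Sec:Algebras} applies the results to the algebras $\RS(E,T)$. Throughout, $\log$ denotes the binary logarithm and $[m]=\{1,\ldots,m\}$.

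\section{Tolerances defined by attributes}\label{Sec:Rules}

We regard an \emph{information system} on $U$ as a finite nonempty set $A$ of maps with domain $U$, called \emph{attributes}. Its strong and weak indistinguishability relations are
\begin{align*}
\ind(A)&=\{(x,y)\mid a(x)=a(y)\text{ for all }a\in A\},\\
\wind(A)&=\{(x,y)\mid a(x)=a(y)\text{ for some }a\in A\}.
\end{align*}
If values could be compared in an arbitrary manner, one attribute would define every tolerance. We allow the two comparisons used in \cite{JKR}. Objects $x$ and $y$ \emph{match} in a \emph{categorical} attribute $a$ if $a(x)=a(y)$. A \emph{numerical} attribute $a$ has real values and a threshold $\varepsilon_a>0$, and $x$ and $y$ match in it if $|a(x)-a(y)|\leq\varepsilon_a$.

\begin{definition}
A \emph{rule} on $A$ is any family $\Phi$ of subsets of $A$. It \emph{defines} the tolerance $T$ if for all $x,y\in U$,
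\[
x\,T\,y\iff\{a\in A\mid x\text{ and }y\text{ match in }a\}\in\Phi .
\]
We denote by $\rul(T)$ the least number of attributes on which some rule defines $T$, by $\cat(T)$ the least such number when all attributes are categorical, and by $\weak(T)$ the least $|A|$ with $T=\wind(A)$. The value is $\infty$ if there is no such system.
\end{definition}

Weak indistinguishability, threshold similarity and graded similarity are all given by rules, and
\[
\rul(T)\leq\cat(T)\leq\weak(T).
\]
When we leave a categorical attribute unspecified at an object, it is understood to take a value there which it takes nowhere else.

The equivalence does not appear in these definitions, because it costs at most one attribute.

\begin{lemma}\label{Lem:Equivalence}
If $T$ is $E$-compatible and $\weak(T)$ is finite, then $E=\ind(B)$ and $T=\wind(B)$ for some $B$ with $|B|\leq\weak(T)+1$.
\end{lemma}

\begin{proof}
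Let $T=\wind(A)$ with $|A|=\weak(T)$. Choose a representative in each $E$-class, and let $\bar x$ represent the class of $x$. By compatibility, $E\subseteq T$, and $x\,T\,y$ is equivalent to $\bar x\,T\,\bar y$. We may thus let $B$ consist of $x\mapsto\bar x$ and the maps $x\mapsto a(\bar x)$, $a\in A$.
\end{proof}

\begin{example}
Let $U=\{0,1,\ldots,k\}$, and let $T$ be induced by the irredundant covering $\{\{0,i\}\mid i\in[k]\}$. Two objects are related if and only if they match in $x\mapsto x$ or fail to match in $x\mapsto\min(x,1)$. Hence $\cat(T)\leq2$. An equivalence included in $T$ relates $0$ to at most one other object, so $\weak(T)\geq k$. Thus $\weak(T)$ is not bounded by any function of $\cat(T)$ alone.
\end{example}

\section{Reducing rules to weak indistinguishability}\label{Sec:Main}

In this section, $T$ is induced by a covering $\C$ of order at most $k$, where $k\geq2$, and is defined by a rule $\Phi$ on a set $A$ of $d$ attributes. We put $n=d+k$. We let $\gamma=1$ if all attributes are categorical, and $\gamma=2$ otherwise.

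We first remove the thresholds. For a numerical attribute, put $a'(x)=\lfloor a(x)/\varepsilon_a\rfloor$, and for a categorical one, put $a'=a$. Divide $U$ into \emph{parts} according to the parities of the integers $a'(x)$, $a$ numerical. There are at most $2^{(\gamma-1)d}$ parts. Two objects of the same part match in $a$ if and only if $a'(x)=a'(y)$, since $|a'(x)-a'(y)|\geq2$ forces $|a(x)-a(y)|>\varepsilon_a$.

Fix a part $W$. The \emph{record} of $x\in W$ is the disjoint union
\[
\rho(x)=\{(a,a'(x))\mid a\in A\}\cup\C(x),
\]
which has at most $n$ elements. We call the pairs $(a,a'(x))$ \emph{descriptors}. For a subset $K$ of a record, $\att(K)$ is the set of attributes occurring in the descriptors of $K$.

Sets $K_0,\ldots,K_n$ form a \emph{sunflower} with \emph{centre} $K$ if $K_i\cap K_j=K$ whenever $i\neq j$. Consider the least family which contains the records and which contains the centre of every sunflower $K_0,\ldots,K_n$ of its members. We call its members \emph{cores}. Closing a family under sunflowers is an idea familiar from Razborov's work on monotone circuits \cite{Raz85}. Each core is a subset of a record. A pair $(K,L)$ of cores is \emph{linked} if some member of $\C$ belongs to $K\cap L$. The next lemma says that the rule remains valid for cores.

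\begin{lemma}\label{Lem:Generic}
A pair $(K,L)$ of cores is linked if and only if $\att(K\cap L)\in\Phi$.
\end{lemma}

\begin{proof}
We claim that for every core $K$ and every set $Y$ with $|Y|\leq n$, there is $x\in W$ such that $\rho(x)\cap Y=K\cap Y$. This is trivial for records. If $K$ is the centre of a sunflower $K_0,\ldots,K_n$, then one of the $n+1$ disjoint sets $K_i\setminus K$ misses $Y$, and so $K_i\cap Y=K\cap Y$. The claim follows by induction.

Choose first $x$ with $\rho(x)\cap L=K\cap L$, and then $y$ with $\rho(y)\cap\rho(x)=L\cap\rho(x)$. Now $\rho(x)\cap\rho(y)=K\cap L$, and each of the two conditions is equivalent to $x\,T\,y$.
\end{proof}

For $C\in\C$, a \emph{$C$-core} is a core which is minimal, with respect to inclusion, among the cores containing the element $C$. A linked pair is \emph{minimal} if it is minimal among the linked pairs with respect to coordinatewise inclusion. The \emph{trace} of a pair $(K,L)$ is the set of descriptors in $K\cap L$.

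By the theorem of Erd\H{o}s and Rado \cite{ER60}, any family of more than $s!\,n^s$ sets, each with at most $s$ elements, contains a sunflower of $n+1$ distinct sets. Let $N=(2n^2)^{2n}$, so that $N\geq(2n)!\,n^{2n}$.

\begin{lemma}\label{Lem:Few}
\begin{enumerate}[\rm (a)]
\item For each $C\in\C$, there are at most $N$ different $C$-cores.
\item For each set $Z$, there are at most $N$ minimal linked pairs with trace $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $n+1$ distinct $C$-cores form a sunflower. Its centre is a core containing $C$. By minimality it equals all of them, a contradiction.

(b) Suppose there are more. Applying the Erd\H{o}s--Rado theorem to the sets $(K\times\{0\})\cup(L\times\{1\})$, we find distinct minimal linked pairs $(K_i,L_i)$, $0\leq i\leq n$, with trace $Z$, such that the sets $K_i$ form a sunflower and so do the sets $L_i$. Their centres $K$ and $L$ are cores. Since $K\cap L=\bigcap_i(K_i\cap L_i)$, the pair $(K,L)$ also has trace $Z$. By Lemma~\ref{Lem:Generic}, being linked depends only on the trace, so $(K,L)$ is linked. By minimality it equals every $(K_i,L_i)$, a contradiction.
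\end{proof}

We now assign labels to all incidences between objects and members of $\C$. The rule will not be used after this step.

\begin{proposition}\label{Prop:Labels}
The pairs $(x,C)$ with $x\in C\in\C$ can be given labels $\tau(x,C)$ from a set of at most $16n^42^{\gamma d}$ elements so that the following holds. Whenever $x\,T\,y$, there is $C\in\C(x)\cap\C(y)$ such that
\begin{equation}\label{Eq:Labels}
\begin{aligned}
\tau(y,C)&\neq\tau(x,D)\quad\text{for all }D\in\C(x)\setminus\{C\},\\
\tau(x,C)&\neq\tau(y,D)\quad\text{for all }D\in\C(y)\setminus\{C\}.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
We make the part containing $x$ a component of $\tau(x,C)$. Then \eqref{Eq:Labels} is automatic for objects in different parts, and it remains to treat one part $W$ with at most $16n^42^d$ labels.

Call $Z$ a \emph{name} of $C\in\C$ if $Z$ is the trace of a minimal linked pair $(K,L)$ with $C\in K\cap L$. By Lemma~\ref{Lem:Few}(b), a given set is a name of at most $kN$ members. For distinct $C,D\in\C$, write $D\to C$ if some $D$-core includes a name of $C$. A core includes at most $2^d$ sets of descriptors. By Lemma~\ref{Lem:Few}(a), all out-degrees are therefore at most $\Delta=2^dkN^2$. Every finite subgraph of the underlying graph has a vertex of degree at most $2\Delta$, and so can be properly coloured with $2\Delta+1$ colours. By compactness, so can the whole graph. Moreover,
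\[
\log(2\Delta+1)\leq n+1+4n(1+2\log n)\leq8n^2 .
\]
Hence there is a map $c$ from $\C$ to a set $\Gamma$ of $2^{8n^2}$ colours such that $D\to C$ implies $c(D)\neq c(C)$.

Next we choose a family $\mathcal R$ of at most $16k^2n^2$ subsets of $\Gamma$ with this property: for any colour $g$ and any set $F$ of at most $k-1$ other colours, some $R\in\mathcal R$ contains $g$ and misses $F$. A random set, containing each colour independently with probability $1/k$, serves a given $(g,F)$ with probability at least $1/(\mathrm{e}k)$. There are at most $|\Gamma|^k$ pairs $(g,F)$, and $2^{8kn^2}\exp(-16kn^2/\mathrm{e})<1$. So $\mathcal R$ exists.

For $x\in W$ and $C\in\C(x)$, let $K(x,C)$ be a core of least cardinality such that $C\in K(x,C)\subseteq\rho(x)$. It is a $C$-core. Let $R(x,C)\in\mathcal R$ contain $c(C)$ and no other colour occurring on $\C(x)$. We define
\[
\tau(x,C)=\big(\att(K(x,C)),\,R(x,C)\big).
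\]

Let $x,y\in W$ and $x\,T\,y$. Choose $C\in\C(x)\cap\C(y)$ so that $|K(x,C)|+|K(y,C)|$ is least. Then $(K(x,C),K(y,C))$ is a minimal linked pair. Indeed, suppose that $(K',L')$ is a linked pair strictly below it, and let $C'\in K'\cap L'$ be a member of $\C$. Then $C'\in\C(x)\cap\C(y)$ and $|K(x,C')|+|K(y,C')|\leq|K'|+|L'|$, against the choice of $C$. The trace $Z$ of our pair is thus a name of $C$.

Assume that $\tau(y,C)=\tau(x,D)$ for some $D\in\C(x)\setminus\{C\}$. We have $Z\subseteq\rho(x)$ and
\[
\att(Z)\subseteq\att(K(y,C))=\att(K(x,D)).
\]
Since $\rho(x)$ has only one descriptor for each attribute, $Z\subseteq K(x,D)$. So $D\to C$, and $c(C)\neq c(D)$. Because $C\in\C(x)$, this gives $c(C)\notin R(x,D)$. But $R(x,D)=R(y,C)$ contains $c(C)$, a contradiction. The second line of \eqref{Eq:Labels} follows by symmetry.
\end{proof}

To encode the labels economically when $k$ is large, we use a variant of the construction of large induced matchings by Fischer et al.\ \cite{FLNRRS}. We include a proof in the form needed here.

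\begin{lemma}\label{Lem:Matchings}
For all sufficiently large $k$, there are a set $V$ with $|V|\leq16k$ and subsets $V_1,\ldots,V_\nu$ of $V$, where $\log\nu=\Omega(\log k/\log\log k)$, with the following property. Each $V_\mu$ is a union of $k$ disjoint two-element sets $V_{\mu1},\ldots,V_{\mu k}$, and $V_{\mu j}\nsubseteq V_{\mu'}$ whenever $\mu'\neq\mu$.
\end{lemma}

\begin{proof}
Let $q$ be the largest multiple of $4$ such that $z=q^{2q}\leq8k$. Then $q=\Theta(\log k/\log\log k)$. By Hoeffding's inequality, a greedy choice gives $\nu\geq\mathrm{e}^{q/8}/2$ binary words of length $q$, any two of which agree in at least $q/4$ and at most $3q/4$ places. Append to each word its complement, and view the results as vectors $u_1,\ldots,u_\nu$ in $\mathbb Z_q^{2q}$. Modulo $q$, we have $u_\mu\cdot u_\mu=0$, and $u_\mu\cdot u_{\mu'}\in\{q/4,\ldots,3q/4\}$ for $\mu\neq\mu'$.

The set $V_\mu=\{v\mid v\cdot u_\mu\in\{0,\ldots,q/4-1\}\}$ has $z/4$ elements. It is invariant under adding $u_\mu$, a vector of even order $q$, and hence splits into $z/8$ pairs $\{v,v+u_\mu\}$. No such pair lies in $V_{\mu'}$ for $\mu'\neq\mu$, since the products of its elements with $u_{\mu'}$ differ by $u_\mu\cdot u_{\mu'}$. Finally, take $\lceil8k/z\rceil$ disjoint copies of this configuration and keep only $k$ pairs for each $\mu$.
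\end{proof}

\begin{theorem}\label{Thm:Main}
Let $T$ be induced by a covering of order at most $k$, where $k\geq2$, and be defined by a rule on $d$ attributes. Let $\gamma=1$ if all the attributes are categorical and $\gamma=2$ otherwise. Then:
\begin{enumerate}[\rm (a)]
\item $\weak(T)\leq k+\binom k2\big(\gamma d+5\log(d+k)+9\big)$;
\item for $k\geq4$, $\weak(T)=O\big(\frac{k^2\log\log k}{\log k}\,(d+\log k)\big)$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

\begin{proof}
List $\C(x)$ as $C_1(x),\ldots,C_k(x)$, with repetitions if necessary, and put $\tau_i(x)=\tau(x,C_i(x))$. Every new attribute $b$ will satisfy $b(x)\in\C(x)$, so that $b(x)=b(y)$ implies $x\,T\,y$. We begin with the $k$ attributes $C_1,\ldots,C_k$.

Suppose that $x\,T\,y$ and that $x,y$ agree in none of these. Let $C$ be given by Proposition~\ref{Prop:Labels}. Then $C=C_i(y)=C_j(x)$ for some $i\neq j$. Interchanging $x$ and $y$ if necessary, we may assume $i<j$. Since $C_i(x)\neq C$, we obtain from \eqref{Eq:Labels} that
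\begin{equation}\label{Eq:Remaining}
C_i(y)=C_j(x)\quad\text{and}\quad\tau_i(x)\neq\tau_i(y).
\end{equation}
It is enough to provide an agreeing attribute in each situation \eqref{Eq:Remaining}.

(a) Let $t=\gamma d+\lceil5\log n\rceil+8$. Since $t+1\leq16n$, we have
\[
\binom{t}{\lfloor t/2\rfloor}\geq\frac{2^t}{t+1}\geq16n^42^{\gamma d}.
\]
We may thus take the labels to be $\lfloor t/2\rfloor$-element subsets of $[t]$. For $i<j$ and $s\in[t]$, let $b_{ijs}(x)=C_i(x)$ if $s\in\tau_i(x)$, and $b_{ijs}(x)=C_j(x)$ otherwise. If \eqref{Eq:Remaining} holds, then there is $s\in\tau_i(y)\setminus\tau_i(x)$, and $b_{ijs}(x)=b_{ijs}(y)$.

(b) By (a), we may assume that $k$ is large enough for Lemma~\ref{Lem:Matchings}. Write the labels as words of a common length $\ell$ over $[\nu]$, where $\ell=O((d+\log k)\log\log k/\log k)$. For $i\in[k]$, $p\in[\ell]$ and $v\in V$, we define an attribute $b_{ipv}$. If $\mu$ is the $p$th letter of $\tau_i(x)$, then
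\[
b_{ipv}(x)=\begin{cases}C_j(x)&\text{if }v\in V_{\mu j},\\ C_i(x)&\text{if }v\notin V_\mu.\end{cases}
\]
There are at most $16k^2\ell$ such attributes. If \eqref{Eq:Remaining} holds, then $\tau_i(x)$ and $\tau_i(y)$ have different letters $\mu$ and $\mu'$ in some position $p$. For $v\in V_{\mu j}\setminus V_{\mu'}$, we get $b_{ipv}(x)=C_j(x)=C_i(y)=b_{ipv}(y)$.
\end{proof}

Since $\rul(T)\leq\cat(T)\leq\weak(T)$, part (a) can be read as a lower bound for all rules.

\begin{corollary}\label{Cor:Lower}
Let $T$ be induced by a covering of order at most $k$, where $k\geq2$, and let $w=\weak(T)$. If $w=\infty$, then $\rul(T)=\infty$. Otherwise,
\[
\cat(T)\geq\frac{2w}{k(k-1)}-O(\log(w+k))\quad\text{and}\quad
\rul(T)\geq\frac{w}{k(k-1)}-O(\log(w+k)).
\]
\end{corollary}

\section{Chromatic bounds and extremal coverings}\label{Sec:Bounds}

The \emph{intersection graph} $G_\C$ has the members of $\C$ as vertices, two of them being adjacent when they intersect. We write $\chi(\C)$ for its chromatic number. An irredundant covering is \emph{doubly irredundant} if any two adjacent members share an element which lies in no third member. For instance, the Venn diagram of \cite[Example~2.14]{JKR} is doubly irredundant, and so is every irredundant covering of order $2$.

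The following lemma is the standard fact behind the chromatic number of shift graphs. In a graph whose vertices are linearly ordered, we say that an edge $\{v,z\}$ \emph{follows} an edge $\{u,v\}$ if $u<v<z$.

\begin{lemma}\label{Lem:Shift}
If the edges of such a graph can be coloured with $q$ colours so that no edge follows an edge of the same colour, then the graph has chromatic number at most $2^q$.
\end{lemma}

\begin{proof}
Assign to $v$ the set of colours of the edges $\{u,v\}$ with $u<v$. The colour of an edge $\{v,z\}$, $v<z$, belongs to the set of $z$ but not to that of $v$.
\end{proof}

We also need a known upper bound. For Kneser graphs it is attributed to J.~K\"orner in \cite{Fur00}, and we give the short argument in our setting. Two partitions are \emph{qualitatively independent} if each class of one meets each class of the other. Let $Q(t,k)$ be the largest number of pairwise qualitatively independent partitions of $[t]$ into $k$ classes. L.~Gargano, J.~K\"orner and U.~Vaccaro \cite{GKV} proved that $\limsup_{t\to\infty}\frac1t\log Q(t,k)=2/k$ for each $k\geq2$. The upper limit is a limit, because concatenating partitions shows that $Q(t,k)$ is supermultiplicative in $t$.

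\begin{lemma}\label{Lem:Upper}
Let $T$ be induced by a covering $\C$ of order at most $k$, where $k\geq2$ is fixed, and let $\chi=\chi(\C)$ be finite. Then $\weak(T)\leq\chi$, and $\weak(T)\leq(k/2+o(1))\log\log\chi$ as $\chi\to\infty$.
\end{lemma}

\begin{proof}
Let $c\colon\C\to[\chi]$ be a proper colouring. For the first bound, use one attribute for each colour, sending $x$ to the member of that colour containing it, if there is one.

A random map $[\chi]\to[k]$ is injective on a given set of at most $k$ colours with probability at least $\mathrm{e}^{-k}$. Hence there are maps $h_1,\ldots,h_J$, with $J=\lceil k\mathrm{e}^k\ln\chi\rceil$, such that for each $x$ some $h_{j(x)}\circ c$ is injective on $\C(x)$. Take pairwise qualitatively independent partitions $(P_{j,1},\ldots,P_{j,k})$, $j\in[J]$, of $[t]$, where $t=(k/2+o(1))\log J$. The sets $P(x,C)=P_{j(x),\,h_{j(x)}(c(C))}$, $C\in\C(x)$, are disjoint. For $s\in P(x,C)$, put $b_s(x)=C$. If $x,y\in C$, then $P(x,C)$ and $P(y,C)$ are equal or are classes of different partitions, so they meet. Thus $T=\wind(\{b_1,\ldots,b_t\})$.
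\end{proof}

\begin{theorem}\label{Thm:Chromatic}
Let $T$ be induced by a doubly irredundant covering $\C$, and let $\chi=\chi(\C)\geq2$. If a rule on $d$ attributes defines $T$, then $\chi$ is finite and, with $\gamma$ as in Theorem~\ref{Thm:Main},
\[
\gamma d+5\log(d+2)+11\geq\log\log\chi .
\]
In particular, $\rul(T)\geq(1/2-o(1))\log\log\chi$ as $\chi\to\infty$. If in addition the order is at most a fixed $k\geq2$, then
\begin{equation}\label{Eq:Sandwich}
(1-o(1))\log\log\chi\leq\cat(T)\leq\weak(T)\leq(k/2+o(1))\log\log\chi .
\end{equation}
\end{theorem}

\begin{proof}
For each edge $\{C,D\}$ of $G_\C$, choose an object $x$ with $\C(x)=\{C,D\}$ and identify it with that edge. The restriction $T'$ of $T$ to these objects relates two edges exactly when they share a vertex. It is induced by a covering of order at most $2$, and the given rule defines it. By Theorem~\ref{Thm:Main}(a), $T'=\wind(B)$ with $|B|\leq\gamma d+5\log(d+2)+11$.

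Order the vertices linearly. Colour each edge $e$ by the set $P(e)$ of attributes in $B$ in which $e$ agrees with some edge following $e$. Suppose that $e'$ follows $e$, and let $b(e)=b(e')$. Then $b\in P(e)$. On the other hand, $b\notin P(e')$, since every edge following $e'$ is disjoint from $e$. Lemma~\ref{Lem:Shift} gives $\log\log\chi\leq|B|$. The remaining claims follow from this and Lemma~\ref{Lem:Upper}.
\end{proof}

For $k=2$, \eqref{Eq:Sandwich} determines $\cat(T)$ asymptotically for every irredundant covering. In the two subsections below we test Theorem~\ref{Thm:Main}(b) and \eqref{Eq:Sandwich} for larger $k$.

Both constructions use Ramsey's theorem in the following form. Let $F$ be a finite set, and let $A$ be a set of maps on $F\times[M]^p$. Call $H\subseteq[M]$ \emph{homogeneous} if, for $x,y\in H^p$, the truth of $a(f,x)=a(f',y)$ depends only on $a$, $f$, $f'$ and the order type of the sequence $(x,y)$. If $M$ is large enough in terms of $|F|$, $p$, $h$ and an upper bound for $|A|$, there is a homogeneous set of size $h$.

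Given such an $H$, we say that $a$ \emph{ignores} coordinate $j$ \emph{at} $f$ if $a(f,x)=a(f,x')$ for some strictly increasing $x,x'\in H^p$ which differ exactly in coordinate $j$. All such pairs have the same order type, up to interchanging $x$ and $x'$. So the equality then holds for all of them.

\subsection{The dependence on the order}

\begin{theorem}\label{Thm:Square}
For each $r\geq1$, there is an irredundant covering of a finite set, of order $k=2^r+1$, whose tolerance satisfies
\[
\cat(T)\leq4r+1\quad\text{and}\quad\weak(T)\geq(k-1)^2 .
\]
Consequently, the coefficient of $d+\log k$ in Theorem~\ref{Thm:Main}{\rm(b)} cannot be replaced by $o(k^2/\log k)$.
\end{theorem}

\begin{proof}
Let $M$ be large in terms of $r$. The universe consists of objects $q_0$ and $q_1$, objects $p_z$ for $z\in[M]^r$, and the pairs $(\sigma,x)$, where $\sigma\in\{0,1\}$ and $x=(x_1^0,x_1^1,\ldots,x_r^0,x_r^1)\in[M]^{2r}$. The members of the covering are
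\begin{align*}
D_\sigma&=\{q_\sigma\}\cup\{(\sigma,x)\mid x\in[M]^{2r}\},\\
C_z&=\{p_z\}\cup\{(\sigma,x)\mid\sigma\in\{0,1\}\text{ and }z_i\in\{x_i^0,x_i^1\}\text{ for all }i\}.
\end{align*}
This covering is irredundant and has order $2^r+1$.

Let the attribute $s$ have value $\sigma$ on $D_\sigma$. For $i\in[r]$ and $u,v\in\{0,1\}$, put
\[
a_{iuv}(0,x)=x_i^u,\qquad a_{iuv}(1,x)=x_i^v,\qquad a_{iuv}(p_z)=z_i .
\]
Two distinct objects lie in a common $D_\sigma$ exactly when they match in $s$. If they do not, then they lie in a common $C_z$ exactly when, for every $i$, they match in some $a_{iuv}$. Hence $\cat(T)\leq4r+1$.

Assume that $T=\wind(A)$ with $|A|<4^r$. Take a homogeneous set of size $10r$ for $F=\{0,1\}$. Divide it into $r$ consecutive groups, and number the elements of each group by $1,\ldots,10$. Given $\alpha,\beta\in\{0,1\}^r$, we define increasing tuples $x$ and $y$ by choosing in the $i$th group
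\[
(x_i^0,x_i^1)=\begin{cases}(5,7)&\text{if }\alpha_i=0,\\(1,5)&\text{if }\alpha_i=1,\end{cases}
\qquad
(y_i^0,y_i^1)=\begin{cases}(5,9)&\text{if }\beta_i=0,\\(3,5)&\text{if }\beta_i=1.\end{cases}
\]
Then $(0,x)\,T\,(1,y)$, so $a(0,x)=a(1,y)$ for some $a\in A$.

Now move one entry of $x$ or $y$ to the next element of its group. If this entry is not numbered $5$, the order type of $(x,y)$ is unchanged, and the two objects still agree in $a$. If it is numbered $5$, the objects are no longer related, and so they do not agree in $a$. Therefore, the coordinates which $a$ does not ignore at $0$ are exactly those of the entries $x_i^{\alpha_i}$, and at $1$ exactly those of the entries $y_i^{\beta_i}$. Thus $a$ determines $(\alpha,\beta)$, and $|A|\geq4^r$, a contradiction.
\end{proof}

\subsection{Coverings of fixed order}

Our second construction attains both ends of \eqref{Eq:Sandwich} at once.

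\begin{theorem}\label{Thm:Half}
Let $k=2r$ be fixed, where $r\geq1$. For each $m\geq3$, there is a doubly irredundant covering of a finite set, of order $k$ and with $\chi=rm$, whose tolerance satisfies
\[
\cat(T)=(1+o(1))\log\log\chi\quad\text{and}\quad\weak(T)=(k/2+o(1))\log\log\chi
\]
as $m\to\infty$.
\end{theorem}

\begin{proof}
Let $F$ be the set of edges of the complete graph on $[m]$, and let $M$ be large in terms of $m$ and $r$. For $e\in F$ and $\alpha\in[M]^r$, put
\[
x(e,\alpha)=\{(v,i,\alpha_i)\mid v\in e,\ i\in[r]\}.
\]
The objects are the nonempty subsets of these sets. For each triple in $[m]\times[r]\times[M]$, the objects containing it form a member of the covering. Thus $x\,T\,y$ means $x\cap y\neq\emptyset$, and the covering is doubly irredundant of order $2r$. Colouring a triple by its first two entries is proper, and the members given by the triples $(v,i,1)$ intersect pairwise. So $\chi=rm$. By \eqref{Eq:Sandwich}, we need only bound $\cat(T)$ from above and $\weak(T)$ from below.

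Apply Lemma~\ref{Lem:Upper} to the covering of $F$ by stars. We get maps $b_1,\ldots,b_t$ on $F$, with $t\leq(1+o(1))\log\log m$, such that two edges meet exactly when they agree in some $b_s$. For an object $x$, let $x^i$ be the set of its triples with middle entry $i$. We define $t+3r$ attributes.
\begin{itemize}
\item If $x^i\neq\emptyset$, then $f_i(x)$ and $g_i(x)$ are the triples in $x^i$ with the least and the greatest first entry.
\item If $|x^i|=2$, then $h_i(x)$ is the common last entry of these two triples.
\item If $|x^i|=2$ for some $i$, then the first entries form an edge $e$ not depending on $i$, and we put $b_s(x)=b_s(e)$.
\end{itemize}
Let $x\neq y$. If $x^i$ or $y^i$ is a singleton, then $x^i$ meets $y^i$ exactly when $x$ and $y$ match in $f_i$ or $g_i$. If both have two elements, they meet exactly when $x$ and $y$ match in $h_i$ and in some $b_s$. A match in $f_i$ or $g_i$ always gives a common triple, and a match in $h_i$ requires $|x^i|=|y^i|=2$. So $T$ is defined by the rule ``some $f_i$ or $g_i$ matches, or some $h_i$ and some $b_s$ match''. Hence $\cat(T)\leq t+3r$.

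Now let $T=\wind(A)$, where $w=|A|=\weak(T)$. By Lemma~\ref{Lem:Upper}, $w\leq rm$, whatever $M$ is. Write $a(e,\alpha)$ for $a(x(e,\alpha))$. Take a homogeneous set of size $3r$ and divide it into $r$ consecutive groups of three. Let $\alpha$ list the first elements of the groups, and abbreviate $a(e,\alpha)$ to $a(e)$. Note that $a(e)=a(e')$ implies $e\cap e'\neq\emptyset$.

Let $A_i(e)$ be the set of attributes which, at $e$, ignore precisely the coordinates other than $i$. We claim that
\begin{equation}\label{Eq:Layer}
\text{if $e\cap e'\neq\emptyset$ and $i\in[r]$, then $a(e)=a(e')$ for some $a\in A_i(e)\cap A_i(e')$.}
\end{equation}
Let $\alpha'$ list the first element of the $i$th group and the last elements of the other groups. Then $a(e,\alpha)=a(e',\alpha')$ for some $a\in A$. Move the $j$th entry of one of the two tuples to the middle element of its group. For $j\neq i$ the order type is preserved, and for $j=i$ the two objects become disjoint. Therefore $a\in A_i(e)\cap A_i(e')$. Changing the ignored coordinates one at a time, we get $a(e',\alpha')=a(e',\alpha)$. This proves \eqref{Eq:Layer}.

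The sets $A_1(e),\ldots,A_r(e)$ are disjoint, so we can choose $i(e)$ with $|A_{i(e)}(e)|\leq w/r$. Let $P(e)$ consist of the attributes in $A_{i(e)}(e)$ in which $e$ agrees with an edge following it. Let $P'(e)$ consist of those attributes in $A_{i(e)}(e)$ in which $e$ agrees with an edge that it follows. Two edges of these two kinds are disjoint, and therefore $P(e)\cap P'(e)=\emptyset$.

A uniformly random subset of $A$ includes $P(e)$ and misses $P'(e)$ with probability at least $2^{-w/r}$. There are at most $3^w$ different pairs $(P(e),P'(e))$, and $3^w\mathrm{e}^{-2w}<1$. So some family of at most $\lceil2w2^{w/r}\rceil$ subsets of $A$ contains such a set $R(e)$ for every $e$.

Colour $e$ by $(i(e),R(e))$. If $e'$ follows $e$ and $i(e)=i(e')$, then \eqref{Eq:Layer} gives an attribute in $P(e)\cap P'(e')$, whence $R(e)\neq R(e')$. By Lemma~\ref{Lem:Shift}, $\log m\leq3rw2^{w/r}$. This yields $w\geq(r-o(1))\log\log m$.
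\end{proof}

\section{Consequences for $\RS(E,T)$}\label{Sec:Algebras}

Let $T$ be an $E$-compatible tolerance induced by an irredundant covering $\C$. We call $(E,T)$ \emph{admissible} if every member of $\C$ with more than one element has a private element whose $E$-class is not a singleton. This is condition (CSub) of \cite{JKR}. Any irredundant covering gives an admissible pair if we replace each object by two $E$-equivalent copies. This does not change the order or any of our three attribute numbers, so the examples of Section~\ref{Sec:Bounds} may be taken to be admissible.

For an admissible pair, $\RS(E,T)$ is a distributive regular double $p$-algebra \cite[Proposition~4.5 and Theorem~4.7]{JKR}. Its joins are coordinatewise unions, and its meets and pseudocomplements are
\begin{align*}
(Y,Z)\wedge(Y',Z')&=\big(Y\cap Y',((Z\cap Z')_T)^T\big),\\
(Y,Z)^*&=\big(((Z^c)^T)_T,(Z^c)^T\big).
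\end{align*}
K.~B.~Lee \cite{Lee70} showed that every proper variety of distributive $p$-algebras satisfies, for some $k\geq1$, the identity
\begin{equation*}
(\xi_1\wedge\cdots\wedge\xi_k)^*\vee\bigvee_{i=1}^k(\xi_1\wedge\cdots\wedge\xi_i^*\wedge\cdots\wedge\xi_k)^*=1.\tag{$L_k$}
\end{equation*}
Here $(L_1)$ is the Stone identity, which holds when $T$ is an equivalence \cite[Proposition~4.11]{JKR}. The other identities express our hypothesis on the order.

\begin{proposition}\label{Prop:Lee}
Let $(E,T)$ be admissible, with covering $\C$.
\begin{enumerate}[\rm (a)]
\item $\RS(E,T)$ satisfies $(L_k)$ if and only if $\C$ has order at most $k$.
\item The lattice $\RS(E,T)$ determines $G_\C$ up to isomorphism.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\xi=(Y,Z)$, let $\beta(\xi)=\{C\in\C\mid C\subseteq Z\}$. The set $X^T$ is the union of the members meeting $X$. By irredundancy, a union of members includes no further member, and each member equals $T(p)$ for a private element $p$. It follows that every subfamily of $\C$ is of the form $\beta(\xi)$, and that
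\[
\beta(\xi\wedge\eta)=\beta(\xi)\cap\beta(\eta),\qquad
\xi^*=\Big(U\setminus\bigcup\beta(\xi),\ \bigcup\big(\C\setminus\beta(\xi)\big)\Big).
\]
In particular, $\beta(\xi^*)=\C\setminus\beta(\xi)$. Note also that a rough set equals $1$ exactly when its first component is $U$.

(a) The images under $\beta$ of the $k+1$ meets in $(L_k)$ are pairwise disjoint. The identity fails exactly when some $\C(x)$ intersects all of them, which requires $|\C(x)|>k$. Conversely, if $C_0,\ldots,C_k$ are distinct members of $\C(x)$, this happens for $\beta(\xi_i)=\C\setminus\{C_i\}$, $i\in[k]$.

(b) The maximal elements among the pseudocomplements other than $1$ are the elements $\xi^*$ with $\beta(\xi)=\{C\}$, one for each $C\in\C$. The first component of such an element is $U\setminus C$. Thus two members intersect exactly when the join of the corresponding elements is not $1$.
\end{proof}

Together with Theorem~\ref{Thm:Main} and Lemma~\ref{Lem:Equivalence}, this gives the following.

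\begin{corollary}
Let $T$ be defined by a rule on a set $A$ of $d$ attributes. Suppose that $(\ind(A),T)$ is admissible and that its rough sets satisfy $(L_k)$, where $k\geq2$. Then $\ind(A)=\ind(B)$ and $T=\wind(B)$ for some $B$ with
\[
|B|\leq k+1+\tbinom k2\big(2d+5\log(d+k)+9\big).
\]
\end{corollary}

We say that an information system $A$ \emph{represents} a lattice $L$ if some rule on $A$ defines a tolerance $T'$ such that $(\ind(A),T')$ is admissible and $\RS(\ind(A),T')\cong L$. An algebra of an admissible pair which satisfies $(L_1)$ is represented by two attributes, by Proposition~\ref{Prop:Lee} and Lemma~\ref{Lem:Equivalence}. No such bound holds for the next identity.

\begin{corollary}\label{Cor:Algebra}
Let $(E,T)$ be admissible, with covering $\C$, and suppose that $L=\RS(E,T)$ satisfies $(L_2)$. Then $L$ is represented by a finite set of attributes if and only if $\chi=\chi(\C)$ is finite. As $\chi\to\infty$, the least number of categorical attributes representing $L$ is $(1+o(1))\log\log\chi$.
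\end{corollary}

\begin{proof}
By Proposition~\ref{Prop:Lee}, the covering of any admissible pair with lattice isomorphic to $L$ has order at most $2$ and intersection graph isomorphic to $G_\C$. It is therefore doubly irredundant, and Theorem~\ref{Thm:Chromatic} gives the necessity and the lower bound. The sufficiency and the upper bound follow from Lemmas~\ref{Lem:Upper} and~\ref{Lem:Equivalence}.
\end{proof}

\begin{example}
Let $G$ be any graph. Let $U$ consist of two $E$-equivalent copies of each vertex and of each edge. For each vertex $v$, let $C_v$ consist of the copies of $v$ and of the edges at $v$. These sets form an irredundant covering of order at most $2$ with intersection graph $G$, and the resulting pair is admissible. If $G$ is the countably infinite complete graph, we obtain a regular double $p$-algebra of rough sets on a countable universe which satisfies $(L_2)$ and is not represented by any finite set of categorical or numerical attributes.
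\end{example}

\section*{Concluding remarks}

For coverings of fixed order, weak indistinguishability is within a constant factor of the most economical Boolean combination of equality and threshold tests. In algebraic terms, this applies whenever the double $p$-algebra of an admissible pair satisfies one of Lee's identities. The best coefficient of $d+\log k$ in a bound valid for all $d$ lies between $\Omega(k^2/\log k)$ and $O(k^2\log\log k/\log k)$. For categorical attributes and doubly irredundant coverings of fixed even order $k$, the largest asymptotic saving is exactly $k/2$.

Some questions remain open. The example of Theorem~\ref{Thm:Square} has $d=O(\log k)$. For fixed $k$ and $d\to\infty$, we do not know whether a covering which is not doubly irredundant can give a saving larger than $k/2$. We also do not know whether the factor $\gamma=2$ for numerical attributes can be replaced by $1$. Finally, Corollary~\ref{Cor:Algebra} concerns representations by admissible pairs, and it makes no claim about other compatible pairs with an isomorphic lattice.

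\begin{thebibliography}{99}

\bibitem{ABSZ} S.~Adenwalla, S.~Braunfeld, J.~Sylvester and V.~Zamaraev, \emph{Boolean combinations of graphs}, arXiv:2412.19551.

\bibitem{Alon86} N.~Alon, \emph{Covering graphs by the minimum number of equivalence relations}, Combinatorica \textbf{6} (1986), 201--206.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado, \emph{Intersection theorems for systems of sets}, J. London Math. Soc. \textbf{35} (1960), 85--90.

\bibitem{EGK} L.~Esperet, J.~Gimbel and A.~King, \emph{Covering line graphs with equivalence relations}, Discrete Appl. Math. \textbf{158} (2010), 1902--1907.

\bibitem{FLNRRS} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld and A.~Samorodnitsky, \emph{Monotonicity testing over general poset domains}, Proc. 34th ACM Symposium on Theory of Computing, 2002, 474--483.

\bibitem{Fur00} Z.~F\"uredi, \emph{On the Prague dimension of Kneser graphs}, Numbers, Information and Complexity (Bielefeld, 1998), Kluwer, 2000, 125--128.

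\bibitem{GKV} L.~Gargano, J.~K\"orner and U.~Vaccaro, \emph{Sperner capacities}, Graphs Combin. \textbf{9} (1993), 31--46.

\bibitem{Janzer} B.~Janzer, \emph{A note on the orientation covering number}, arXiv:2010.04450.

\bibitem{JKR} J.~J\"arvinen, L.~Kov\'acs and S.~Radeleczki, \emph{Defining rough sets using tolerances compatible with an equivalence}, arXiv:1811.09609.

\bibitem{JR14} J.~J\"arvinen and S.~Radeleczki, \emph{Rough sets determined by tolerances}, Internat. J. Approx. Reason. \textbf{55} (2014), 1419--1438.

\bibitem{Lee70} K.~B.~Lee, \emph{Equational classes of distributive pseudo-complemented lattices}, Canad. J. Math. \textbf{22} (1970), 881--891.

\bibitem{Paw82} Z.~Pawlak, \emph{Rough sets}, Internat. J. Comput. Inform. Sci. \textbf{11} (1982), 341--356.

\bibitem{PPR} S.~Poljak, A.~Pultr and V.~R\"odl, \emph{On the dimension of Kneser graphs}, Algebraic Methods in Graph Theory (Szeged, 1978), North-Holland, 1981, 631--646.

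\bibitem{Raz85} A.~A.~Razborov, \emph{Lower bounds on the monotone complexity of some Boolean functions}, Dokl. Akad. Nauk SSSR \textbf{281} (1985), 798--801.

\end{thebibliography}

\end{document}
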